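# Learning DNF with $2^{\tilde O(n^{1/4})}$ Time and Mistakes against an Adversary

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An on-line learner receives instances $x_1,x_2,\ldots\in\{0,1\}^n$ one at a time. It predicts the label of each and is then told the answer. The instances may be chosen by an adversary, and the learner is judged by its running time and its number of mistakes [18]. This model asks for more than Valiant's PAC model [24], where the instances are independent samples from one distribution. A learner that makes few mistakes yields both a PAC algorithm and an exact algorithm using equivalence queries.

A DNF formula with $s$ terms is a disjunction of $s$ conjunctions of literals. Whether polynomial-size DNF formulae are learnable in polynomial time is open in all of these models. Bshouty [5] learned them in time $2^{\tilde O(\sqrt n)}$ from equivalence queries. Tarui and Tsukiji [23] obtained PAC learning time $2^{O(\sqrt n\log^2 n)}$ from the approximate inclusion-exclusion formula of Linial and Nisan [17]. Klivans and Servedio [16] reduced the time to $2^{O(n^{1/3}\log^2 n)}$ using polynomial threshold functions, and their method also works on-line. This is the best published bound we know of in any of the three models.

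Razborov and Sherstov [22] proved that any fixed set of features whose linear threshold functions include all polynomial-size DNF formulae has size $2^{\Omega(n^{1/3})}$. We get below this barrier by constructing the features as the instances arrive. The construction is deterministic, uses no labels, and assumes nothing about the sequence.

Our approximation result is the following. Norms are Euclidean, and $n\ge2$ throughout.

**Theorem 1.1.** For $0<\varepsilon\le1/2$ there are an integer $Q$ with
$$1/\varepsilon\;\le\; Q\;\le\; 2^{O(n^{1/4}\log^2 n\,\log^2(n/\varepsilon))}$$
and a deterministic algorithm with the following properties. The algorithm reads any sequence $x_1,\ldots,x_m\in\{0,1\}^n$ with $m\le Q^{10}$. After reading $x_t$, and before seeing more, it outputs in time $\mathrm{poly}(Q)$ a vector $\Phi_t\in\mathbb R^Q$ with $\|\Phi_t\|\le Q$. For every such sequence and every conjunction $h$ there is a vector $w$ with $\|w\|\le Q$ such that the numbers $p_t=\langle w,\Phi_t\rangle$ satisfy:

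1. $0\le p_t\le1$ for all $t$;
2. $p_t\le\varepsilon$ whenever $h(x_t)=0$;
3. $\sum_{t:\,h(x_t)=1}(1-p_t)\le\varepsilon m+Q$.

Our main result follows by running the Perceptron algorithm on these features.

**Theorem 1.2.** For all $n$ and $s$ there are $M=2^{O(n^{1/4}\log^2 n\,\log^2(ns))}$ and a deterministic on-line learner, using time $\mathrm{poly}(M)$ per round, that makes at most $M$ mistakes on every sequence labelled by an $s$-term DNF formula. If an adversary corrupts $E$ of the labels, it makes at most $M+32sE$ mistakes.

For polynomial-size formulae, time and mistakes are thus $2^{O(n^{1/4}\log^4 n)}$. The theorem strengthens the learning theorem of [23] from random examples to adversarial ones, and it lowers the exponent below that of [16].

Tarui and Tsukiji also showed that, when the labels are arbitrary, a search through short hypotheses can need time $2^{\Omega(\sqrt n)}$ even to compete with a single conjunction. Our features apply in that setting too.

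**Theorem 1.3.** For all $n,s$ and $0<\varepsilon\le1/2$ there are $M=2^{O(n^{1/4}\log^2 n\,\log^2(ns/\varepsilon))}$ and a randomized on-line learner, using time $\mathrm{poly}(M)$ per round, with the following guarantee. On every sequence of $m$ labelled instances, its expected number of mistakes exceeds that of the best decision tree with $s$ leaves by at most $\varepsilon m+M$.

Taking $s=n+1$ covers conjunctions. For independent examples, Diakonikolas, Kane and Ren [8] and Chen, Patel and Servedio [7] learned conjunctions under arbitrary labels in time $2^{\tilde O(n^{1/3})}$. Their algorithms already adapt their features to the data. Patel [21] used them to separate statistical query learning from learning with fixed features.

The proof treats the evaluation of a conjunction as a set disjointness problem. We design a random walk of $O(\log n)$ steps that detects an intersection with probability $\Omega(1/\sqrt n)$ and seldom raises a false alarm. A polynomial of degree about $n^{1/4}$ then amplifies this probability.

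Several ingredients come from earlier work.

- Amplification by Chebyshev polynomials is the device of [17, 19, 23, 16].
- Babai, Frankl and Simon [3] showed that disjointness costs $\tilde\Theta(\sqrt n)$ bits of communication under product distributions. The exponent $1/4$ appears in the corresponding quantum bound of Bottesch, Gavinsky and Klauck [4]. Their protocol uses the distributions of both sets, and its cost is polynomial in the inverse error. We do not use it, since our learner has neither distribution and needs error below $1/s$.
- The positivity argument in (6), and the principle that two well-spread vectors have a predictable inner product, come from Kelley and Meka [15] and the graph versions in [14, 1]. Lemma 3.5 plays the role of their sifting step.
- The estimate (5) imitates the Perceptron analysis [20].

Our contributions are the walk, whose moves are solutions of covering programs, and the rule that maintains it against an adversary.

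## 2. Learning Frameworks

**Definition 2.1.** In round $t$, an *on-line learner* receives $x_t\in\{0,1\}^n$, predicts a bit, and then receives a label $y_t\in\{0,1\}$. A round in which the prediction differs from $y_t$ is a *mistake*. The learner has *mistake bound* $M$ for a class $C$ if it makes at most $M$ mistakes on every sequence labelled by a member of $C$.

Learners are given $n$, $s$ and the accuracy parameters. Their hypotheses may be arbitrary circuits.

**Theorem 2.2.** (Angluin [2], Littlestone [18]) Suppose that $C$ has a deterministic on-line learner with mistake bound $M$ and time $\mathrm{poly}(M,n)$ per round. Then $C$ is exactly learnable from $M+1$ equivalence queries in time $\mathrm{poly}(M,n)$. It is also PAC learnable under every distribution, with error $\varepsilon$ and failure probability $\delta$, in time $\mathrm{poly}(M,n,1/\varepsilon,\log(1/\delta))$.

For Theorem 1.3 we use the standard bound for on-line gradient descent.

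**Theorem 2.3.** (Zinkevich [25]) Let $\ell_1,\ldots,\ell_m$ be convex functions whose subgradients have norm at most $G$. Let $\lambda>0$, $\theta_1=0$ and $\theta_{t+1}=\theta_t-\lambda g_t$, where $g_t$ is a subgradient of $\ell_t$ at $\theta_t$. Then every $w$ satisfies
$$\sum_t\ell_t(\theta_t)\;\le\;\sum_t\ell_t(w)+\frac{\|w\|^2}{2\lambda}+\frac{\lambda G^2m}{2}.$$

Put $N=2n$ and identify the literals with $[N]=\{1,\ldots,N\}$. We represent an instance $x_t$ by the set $A_t$ of literals that it falsifies, and a conjunction $h$ by the set $S$ of its literals. Then
$$h(x_t)=1\iff A_t\cap S=\emptyset .$$

## 3. Approximating Polynomials, Covers and Certificates

The first lemma is a form of the Chebyshev approximation behind [17].

**Lemma 3.1.** For $0<\varepsilon\le1/2$ there is an explicit polynomial $q$ of degree $D=O(N^{1/4}\log(1/\varepsilon))$, with $D\ge\log_2(1/\varepsilon)$ and rational coefficients of absolute value at most $9^D$, such that for $y\in[0,1]$,
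$$0\le q(y)\le1,\qquad 1-q(y)\le D^2y,\qquad q(y)\le\varepsilon\ \text{ if }\ y\ge\frac1{2\sqrt N}.$$

**Proof.** Put $r=\lceil N^{1/4}\rceil$, $\eta=1/(2r^2)$, $d=r\lceil\log_2(2/\varepsilon)\rceil$ and $D=2d$. Let $C_d$ be the Chebyshev polynomial of degree $d$, and set
$$q(y)=\left(\frac{C_d\big((1-y)/(1-\eta)\big)}{C_d\big(1/(1-\eta)\big)}\right)^2 .$$
The polynomial $C_d$ is bounded by 1 in absolute value on $[0,1]$, and increases from 1 on $[1,\infty)$. Hence $0\le q\le1$ on $[0,1]$. Also,
$$C_d(1/(1-\eta))\ge C_d(1+\eta)\ge\tfrac12(1+\sqrt{2\eta})^d\ge2^{d/r-1}\ge1/\varepsilon .$$
So $q\le\varepsilon$ on $[\eta,1]$, and $\eta\le1/(2\sqrt N)$.

Markov's inequality for polynomials gives $|q'|\le D^2$ on $[0,1]$, and $q(0)=1$. Finally, the absolute values of the coefficients of $C_d$ sum to at most $3^d$, and those of $(1-y)/(1-\eta)$ sum to at most 3. The bound $9^D$ follows. □

For a nonzero vector $v\ge0$ in $\mathbb R^N$, let $[v]$ be obtained by rounding each coordinate of $v/\|v\|$ up to a multiple of $1/(100N)$. We call such vectors *rounded*. They satisfy
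$$[v]\ge v/\|v\|,\qquad 0\le[v]_i\le1,\qquad 1\le\|[v]\|\le1.01. \tag{1}$$
A *list* is a finite sequence of rounded vectors that includes the unit vectors $e_1,\ldots,e_N$. Fix $\rho=21/20$.

**Definition 3.2.** Let $u$ be a rounded vector, $L$ a list, and $A\subseteq[N]$. A *cover* for $A$ is a family of numbers $c_v\ge0$, one for each entry $v$ of $L$, such that
$$\sum_vc_v\le1/\rho,\qquad \sum_vc_vv_i\ge u_i\quad\text{for all }i\in A .$$
If there is no cover, $A$ is *stuck*. A *certificate* for $A$ is a vector $X\ge0$, supported in $A$, such that
$$\langle X,u\rangle=1,\qquad \langle X,v\rangle\le\rho\quad\text{for all }v\in L .$$

**Lemma 3.3.** A stuck set has a certificate. In polynomial time one can find a cover if there is one, and a certificate otherwise. Every certificate satisfies $\|X\|\le\rho\sqrt N$.

**Proof.** Minimize $\sum_vc_v$ subject to $c\ge0$ and $\sum_vc_vv_i\ge u_i$ for $i\in A$. This linear program is feasible because $L$ contains the unit vectors. If $A$ is stuck, the optimum $\omega$ exceeds $1/\rho$. By duality there is $X'\ge0$, supported in $A$, with $\langle X',u\rangle=\omega$ and $\langle X',v\rangle\le1$ for all $v\in L$. Take $X=X'/\omega$. The norm bound holds because $X_i=\langle X,e_i\rangle\le\rho$. □

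Let $T$ be a real tensor of order $k$, that is, an array indexed by $[N]^k$. For $J\in[N]^l$, let $T_J$ be the subarray whose first $l$ indices equal $J$.

**Definition 3.4.** For $0\le l<k$ and $J\in[N]^l$, put $v^J=(\|T_{J,1}\|,\ldots,\|T_{J,N}\|)$. The *profiles* of $T$ are the vectors $[v^J]$ with $v^J\ne0$.

There are at most $N^k$ profiles.

**Lemma 3.5.** If $X\ge0$ and $\langle X,v\rangle\le\rho$ for every profile $v$ of $T$, then
$$\langle X^{\otimes k},T\rangle\le\rho^k\|T\| .$$

**Proof.** We have $\|v^J\|=\|T_J\|$. By (1), therefore,
$$\sum_iX_i\|T_{J,i}\|=\langle X,v^J\rangle\le\rho\|T_J\| .$$
Put $F_l=\sum_{J\in[N]^l}X_{J_1}\cdots X_{J_l}\|T_J\|$. The last inequality gives $F_{l+1}\le\rho F_l$. Now $F_0=\|T\|$ and $F_k\ge\langle X^{\otimes k},T\rangle$. □

## 4. Approximating Conjunctions On-Line

This section proves Theorem 1.1. Until the final proof, fix $0<\delta<1$ and a sequence $A_1,\ldots,A_m$ with $m\le2^n$. Put
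$$H=\lceil\log_\rho(2\sqrt N)\rceil ,$$
and let $j$ be the least even integer with $4(0.85)^j2^H\le\delta$. Set
$$k=2j,\qquad\gamma=N^{-k},\qquad\Lambda=N^{2k+2},\qquad R=(2\Lambda)^H .$$
Then $H=O(\log n)$ and $k=O(\log(n/\delta))$, so
$$\log R=O(\log^2n\,\log(n/\delta)). \tag{2}$$

**The tree.** The algorithm maintains a growing rooted tree of depth $H$. Every node $z$ carries a fixed rounded vector $u_z$, and the root carries $[(1,\ldots,1)]$. Every inner node $z$ also carries a list $L_z$, which starts as $e_1,\ldots,e_N$ and only grows.

For each entry $v$ of $L_z$, the node $z$ has two children carrying $v$. One is joined to $z$ by an *instance edge* and the other by a *term edge*. When an entry is appended, two new subtrees with initial lists are attached. Covers, certificates and being stuck *at $z$* refer to $u_z$ and the current list $L_z$.

**Round $t$.** At every inner node, the algorithm computes a cover or a certificate for $A_t$ by Lemma 3.3. If there is a cover $c$, it gives the instance edge of each entry $v$ the weight $\rho c_v$. Otherwise it gives all instance edges below that node the weight 0.

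Let $a_t(z)$ be the product of the weights of the instance edges on the path from the root to $z$. Empty products equal 1. For an inner node $z$, put
$$\alpha_t(z)=\begin{cases}a_t(z)&\text{if $A_t$ is stuck at $z$,}\\0&\text{otherwise.}\end{cases}$$
If $\alpha_t(z)>0$, the node $z$ *records* the certificate of $A_t$, with weight $\alpha_t(z)\le1$.

**Refreshing.** At the end of the round, each inner node $z$ compares its total recorded weight $W$ with the total $W^\circ$ at its last refresh. Initially $W^\circ=0$. The node is *refreshed* if
$$W\ge(1+\gamma)W^\circ+1 .$$
In that case it forms, over all its records $(\alpha,X)$ so far, the tensors
$$T=\sum\alpha X^{\otimes k},\qquad \bar T=\sum\alpha\bar X^{\otimes j},\qquad\text{where }\ \bar X=X-\frac{u_z}{\|u_z\|^2}. \tag{3}$$
It appends the profiles of both tensors to $L_z$, for use from the next round on.

After $r\ge1$ refreshes a node has weight at least $(1+\gamma)^{r-1}$. Its weight never exceeds $m\le2^n$, so it is refreshed at most $1+n/\gamma$ times. Each list therefore has at most
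$$N+2N^k(1+nN^k)\le\Lambda$$
entries. Address a node by the edge types and list positions on its path. There are at most $R$ possible addresses of inner nodes. We regard $\alpha_t$ as a vector in $[0,1]^R$ that is zero at unoccupied addresses.

**The walk.** Now fix $S\subseteq[N]$. The algorithm does not know $S$, and the following is used only in the analysis.

At each inner node, choose a cover $c$ for $S$ in the first round in which one exists, and keep it from then on. It remains a cover when later entries receive coefficient 0. From that round on, the term edge of each entry $v$ has weight $\rho c_v$. Before that round, the term edges below the node have weight 0.

The walk of round $t$ starts at the root. At an inner node it acts as follows.

1. If $S$ is not stuck, it follows each term edge with probability equal to its weight.
2. If $S$ is stuck and $A_t$ is not, it follows each instance edge with probability equal to its weight.
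3. If both sets are stuck, it raises an *alarm* and stops.

In cases 1 and 2 the weights sum to at most 1, and with the remaining probability the walk stops silently. It also stops silently at depth $H$. Let $P_t$ be the probability of an alarm.

For an inner node $z$, suppose that $S$ is stuck at $z$ and at the upper end of every instance edge on the path to $z$. Then let $\beta_t(z)$ be the product of the weights of the term edges on that path. At all other addresses put $\beta_t(z)=0$. The probability of an alarm at $z$ is $\alpha_t(z)\beta_t(z)$, so
$$P_t=\langle\alpha_t,\beta_t\rangle . \tag{4}$$
The vector $\alpha_t$ does not depend on $S$. The vector $\beta_t\in[0,1]^R$ changes only after a round in which some node is refreshed.

We first show that every intersection is detected with noticeable probability, whatever the lists contain.

**Lemma 4.1.** If $A_t\cap S\ne\emptyset$, then $P_t\ge1/(2\sqrt N)$.

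**Proof.** Fix $i\in A_t\cap S$. Let $\pi_l$ be the probability of an alarm at depth $l$, and put
$$\phi_l=\sum_{z\text{ of depth }l}\mathrm{Prob}\{\text{the walk visits }z\}\,(u_z)_i .$$
Suppose the walk is at an inner node $z$ and raises no alarm. It then uses a cover $c$ for a set containing $i$. Counting a silent stop as 0, the expected $i$-th coordinate of the next vector is
$$\sum_v\rho c_vv_i\ge\rho\,(u_z)_i .$$
All coordinates are at most 1, so $\phi_{l+1}\ge\rho(\phi_l-\pi_l)$ and $\phi_H\le1$. Hence
$$\frac1{\sqrt N}\le\phi_0\le\sum_{l<H}\rho^{-l}\pi_l+\rho^{-H}\phi_H\le P_t+\frac1{2\sqrt N}.\qquad\square$$

Next we bound the false alarms at one node.

**Lemma 4.2.** Let $z$ be an inner node and let $W_z=\sum_{t\le m}\alpha_t(z)$. The sum of $\alpha_t(z)$ over the rounds in which $S$ is stuck at $z$ and $A_t\cap S=\emptyset$ is at most
$$4(0.85)^j\,W_z+1/\gamma+2 .$$

**Proof.** We may assume that $S$ is stuck at $z$ in some round. Let $\tau$ be the last such round, and let $Y$ be a certificate for $S$ in round $\tau$. Let $W^\circ$ be the weight of $z$ at its last refresh before round $\tau$, or 0 if there was none.

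By the refresh rule, the records made after that refresh, up to and including round $\tau$, weigh at most $\gamma W^\circ+2$. Since $\gamma\le(0.85)^j$, the lemma follows if $W^\circ<1/\gamma$.

So assume $W^\circ\ge1/\gamma$, and let $T$ and $\bar T$ be the tensors (3) of that refresh. Among the records that form them, let $W'$ be the total weight of those from rounds with $A_t\cap S=\emptyset$. It suffices to prove $W'\le3(0.85)^jW^\circ$.

*Step 1: the norm of $T$.* Let $T^{(0)}=0,\ T^{(1)},\ldots,T^{(r)}=T$ be the tensors of order $k$ at the successive refreshes. Put $\Delta_i=T^{(i)}-T^{(i-1)}$, and let $\omega_i$ be the weight of the records in $\Delta_i$. Then
$$\sum_i\omega_i=W^\circ,\qquad \omega_i\le\gamma W^\circ+2\le3\gamma W^\circ .$$

Each certificate in $\Delta_i$ was computed when the list already contained the profiles of $T^{(i-1)}$. Lemma 3.5 gives
$$\langle\Delta_i,T^{(i-1)}\rangle\le\omega_i\rho^k\|T^{(i-1)}\|\le\omega_i\rho^k\|T\| .$$
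The second inequality holds because $0\le T^{(i-1)}\le T$ entrywise. The norm bound of Lemma 3.3 gives
$$\|\Delta_i\|^2\le\omega_i^2\rho^{2k}N^k\le3\rho^{2k}\omega_iW^\circ .$$
Put $B=\rho^kW^\circ$. Summing over $i$, we get
$$\|T\|^2=\sum_i\Big(2\langle\Delta_i,T^{(i-1)}\rangle+\|\Delta_i\|^2\Big)\le2B\|T\|+3B^2 .$$
Therefore
$$\|T\|\le3\rho^kW^\circ . \tag{5}$$

*Step 2: the norm of $\bar T$.* Put $\kappa=\|u_z\|^{-2}$. Every recorded $X$ has $\langle X,u_z\rangle=1$, so $\bar X$ is orthogonal to $u_z$. Any two records thus satisfy $\langle X,X'\rangle=\kappa+\langle\bar X,\bar X'\rangle$. By the binomial theorem,
$$\|T\|^2=\sum_{(\alpha,X),(\alpha',X')}\alpha\alpha'\big(\kappa+\langle\bar X,\bar X'\rangle\big)^k=\sum_{l=0}^k\binom kl\kappa^{k-l}\Big\|\sum\alpha\bar X^{\otimes l}\Big\|^2 .$$
All terms of the last sum are nonnegative. Keeping only $l=j$ and using $\binom{2j}j\ge2^j$, we obtain
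$$\|\bar T\|\le(2\kappa)^{-j/2}\|T\| . \tag{6}$$

*Step 3: the disjoint records.* Every record satisfies $\langle\bar X,Y\rangle=\langle X,Y\rangle-\kappa$. If $A_t\cap S=\emptyset$, then $X$ and $Y$ have disjoint supports, so this value is $-\kappa$. As $j$ is even,
$$\kappa^jW'\le\sum\alpha\langle\bar X,Y\rangle^j=\langle Y^{\otimes j},\bar T\rangle\le\rho^j\|\bar T\| .$$
The last inequality is Lemma 3.5. It applies because the list of round $\tau$ contains the profiles of $\bar T$.

Combining this with (5), (6) and $\kappa^{-1/2}\le1.01$ gives
$$W'\le3\left(\frac{(1.01\rho)^3}{\sqrt2}\right)^jW^\circ\le3(0.85)^jW^\circ.\qquad\square$$

A union bound over all nodes would lose a factor $R$ in the term proportional to $m$. Because the covers for $S$ are never changed, the loss is only $2^H$.

**Lemma 4.3.** $\displaystyle\sum_{t:\,A_t\cap S=\emptyset}P_t\le\delta m+R^2 .$

**Proof.** Let $b(z)\le1$ be the product of the weights, in round $m$, of the term edges on the path to $z$. A nonzero weight of a term edge never changes. Hence $\beta_t(z)\le b(z)$ for all $t\le m$. Moreover, $\beta_t(z)=0$ unless $S$ is stuck at $z$ in round $t$. By (4) and Lemma 4.2,
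$$\sum_{t:\,A_t\cap S=\emptyset}P_t\;\le\;4(0.85)^j\sum_{t\le m}\sum_z\alpha_t(z)b(z)+R(1/\gamma+2). \tag{7}$$

Fix $t$ and consider the tree of round $t$. Below any node, the instance edges have total weight at most 1 in round $t$, and the term edges have total weight at most 1 in round $m$. By induction, the sum of $a_t(z)b(z)$ over the nodes of depth $l$ is at most $2^l$. Thus $\sum_z\alpha_t(z)b(z)\le2^H$.

By the choice of $j$, the first term on the right of (7) is at most $\delta m$. The second is at most $R^2$. □

**Proof of Theorem 1.1.** Take $q(y)=\sum_{l=0}^Dq_ly^l$ from Lemma 3.1. Use the construction above with $\delta=\varepsilon/D^2$, and put $Q_0=R^{2D+2}$. Then $Q_0\ge1/\varepsilon$, and by (2),
$$\log Q_0=O(n^{1/4}\log^2n\,\log^2(n/\varepsilon)).$$

If $Q_0^{10}>2^n$, take $Q=Q_0^{10}$. Let $\Phi_t$ be the indicator vector of $x_t$ and let $w$ be the truth table of $h$, both padded with zeros. Then $p_t=h(x_t)$ and we are done.

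Otherwise take $Q=Q_0$, so that $m\le2^n$ as assumed above. Divide the rounds into *eras*, starting a new era after every round in which a node is refreshed. There are at most $1+R(1+n/\gamma)\le R^2$ eras, and $\beta_t$ is constant within each. Reserve one block of coordinates for each of $R^2$ possible eras.

Let $\Phi_t$ equal $(q_l\,\alpha_t^{\otimes l})_{l=0}^D$ in the block of the current era, and zero elsewhere. Let $w$ equal $(\beta^{\otimes l})_{l=0}^D$ in the block of each era that occurs, where $\beta$ is the vector of that era for the literal set $S$ of $h$. Let $w$ be zero in the other blocks. By (4),
$$p_t=\langle w,\Phi_t\rangle=\sum_lq_l\langle\alpha_t,\beta_t\rangle^l=q(P_t).$$
The dimension is at most $R^2(D+1)R^D\le Q$. The entries of $w$ lie in $[0,1]$, and those of $\Phi_t$ are at most $9^D\le\sqrt Q$ in absolute value. Both norms are therefore at most $Q$.

Property 1 holds because $P_t\in[0,1]$. Property 2 follows from Lemmas 4.1 and 3.1. For property 3, Lemmas 3.1 and 4.3 give
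$$\sum_{t:\,h(x_t)=1}(1-q(P_t))\le D^2(\delta m+R^2)\le\varepsilon m+Q .$$

It remains to bound the time. A round solves at most $R$ linear programs of size $\mathrm{poly}(R)$. Their data are rounded vectors, so the bit lengths of covers and certificates do not accumulate from round to round. Each entry of (3) is a sum of at most $m\le Q^{10}$ rationals of length $\mathrm{poly}(R)$. Profiles can be computed exactly by comparing squares of rationals. A round thus takes $\mathrm{poly}(Q)$ bit operations. □ Theorem 1.1

## 5. Learnability of DNF

Theorem 1.1 holds for every sequence. We may therefore apply it to the sequence of the learner's own mistakes. The calculation is the Perceptron argument [20], in the form that allows margin errors [9, 10].

**Proof of Theorem 1.2.** Apply Theorem 1.1 with $\varepsilon=1/(8s)$, and call its algorithm the *encoder*. Then $Q\ge8s$. Put $M=Q^{10}$.

The learner works in phases. Each phase starts with a fresh encoder and the vector $\theta=0$. Given an instance $x$, the learner feeds it to a copy of the encoder and obtains $\Phi$. It sets $\Psi=(\Phi,1)$ and predicts 1 if and only if $\langle\theta,\Psi\rangle>0$.

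If the prediction is right, the copy is discarded. If it is wrong, the copy replaces the encoder, and $\sigma\Psi$ is added to $\theta$, where $\sigma=2y-1$ for the received label $y$. A phase ends after $M$ mistakes. Each round takes time $\mathrm{poly}(M)$.

Consider a completed phase, and number its mistaken instances $x_1,\ldots,x_M$. The vectors $\Phi_t$ used on them are exactly the encoder's outputs on this sequence. At a mistake we have $\sigma\langle\theta,\Psi\rangle\le0$, so $\|\theta\|^2$ grows by at most $\|\Psi\|^2\le4Q^2$. At the end of the phase,
$$\Big\|\sum_t\sigma_t\Psi_t\Big\|\le2Q\sqrt M=2Q^6 . \tag{8}$$

Let the target be $f=h_1\vee\cdots\vee h_s$. Let $w^i$ and $p^i_t$ be given by Theorem 1.1 for $h_i$ and this sequence. Put
$$w=\Big(\sum_iw^i,\ -\tfrac12\Big),\qquad g_t=\langle w,\Psi_t\rangle=\sum_ip^i_t-\tfrac12 .$$
Then $\|w\|\le2sQ$ and $|g_t|\le s$.

If $f(x_t)=0$, property 2 gives $-g_t\ge1/2-s\varepsilon\ge1/4$. If $h_i(x_t)=1$, property 1 gives $g_t\ge1/2-(1-p^i_t)$. By property 3,
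$$\sum_t(2f(x_t)-1)\,g_t\ge\frac M4-s(\varepsilon M+Q)=\frac M8-sQ .$$

Suppose $E'$ of these $M$ labels are corrupted. Replacing $2f(x_t)-1$ by $\sigma_t$ lowers the sum by at most $2sE'$. By (8) and the Cauchy–Schwarz inequality,
$$\frac M8-sQ-2sE'\le\Big\langle w,\sum_t\sigma_t\Psi_t\Big\rangle\le4sQ^7 .$$
Since $sQ+4sQ^7\le\frac58Q^8\le M/16$, this gives $E'\ge M/(32s)$.

Hence at most $32sE/M$ phases are completed. The unfinished phase contains fewer than $M$ mistakes, so the total is at most $M+32sE$. □ Theorem 1.2

With $E=0$, Theorem 2.2 gives the following.

**Corollary 5.1.** Polynomial-size DNF formulae are exactly learnable from equivalence queries alone in deterministic time $2^{O(n^{1/4}\log^4n)}$.

**Corollary 5.2.** Polynomial-size DNF formulae are PAC learnable under every distribution in time $2^{O(n^{1/4}\log^4n)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.

These results are consistent with the lower bound of [22]. Our features depend on the earlier mistakes, and they need only represent the target approximately, along one sequence. We have no matching lower bound on the learning time.

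## 6. Learnability under Arbitrary Labels

The last theorem uses an on-line form of the $L_1$ regression method of [11].

**Proof of Theorem 1.3.** Apply Theorem 1.1 with accuracy $\varepsilon'=\varepsilon/(4s)$, so that $s\le\varepsilon Q/4$. Put $M=Q^{10}$. Divide the rounds into blocks of length $M$, the last possibly shorter.

In each block, the learner feeds all instances to a fresh encoder. It runs the algorithm of Theorem 2.3 with
$$\ell_t(\theta)=|\langle\theta,\Phi_t\rangle-y_t|,\qquad G=Q,\qquad\lambda=s/Q^5 .$$
It predicts 1 with probability $\langle\theta_t,\Phi_t\rangle$, truncated to $[0,1]$. The probability of a mistake in round $t$ is then at most $\ell_t(\theta_t)$.

A decision tree $f$ with $s$ leaves is the sum of at most $s$ conjunctions, one for each accepting leaf. In a block of length $m'$, let $w$ be the sum of their vectors from Theorem 1.1. Then $\|w\|\le sQ$, and properties 1–3 give
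$$\sum_t|\langle w,\Phi_t\rangle-f(x_t)|\le s(2\varepsilon'm'+Q)=\varepsilon m'/2+sQ .$$
By Theorem 2.3, the expected number of mistakes in the block exceeds $\sum_t|f(x_t)-y_t|$ by at most
$$\varepsilon m'/2+sQ+sQ^7\le\varepsilon m'/2+\varepsilon M/2 .$$
There are at most $m/M+1$ blocks, so the total excess is at most $\varepsilon m+M$. □ Theorem 1.3

By the usual conversion from on-line to batch learning [6], conjunctions and polynomial-size decision trees are therefore learnable in the agnostic model [12, 13] in time $2^{O(n^{1/4}\log^4n)}$, for any inverse-polynomial excess error.

## References

[1] A. Abboud, N. Fischer, Z. Kelley, S. Lovett and R. Meka. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. *STOC*, 2024.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

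[4] R. Bottesch, D. Gavinsky and H. Klauck. Correlation in hard distributions in communication complexity. *RANDOM*, 2015. arXiv:1508.05189.

[5] N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. *Information Processing Letters*, 59:37–39, 1996.

[6] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50:2050–2057, 2004.

[7] X. Chen, S. Patel and R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. 2026.

[8] I. Diakonikolas, D. Kane and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025. arXiv:2504.15244.

[9] Y. Freund and R. Schapire. Large margin classification using the Perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[10] C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53:265–299, 2003.

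[11] A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37:1777–1805, 2008.

[12] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

[13] M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

[14] Z. Kelley, S. Lovett and R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. *STOC*, 2024.

[15] Z. Kelley and R. Meka. Strong bounds for 3-progressions. *FOCS*, 2023.

[16] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68:303–318, 2004.

[17] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

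[19] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[20] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[21] S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.

[22] A. Razborov and A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 39:1833–1855, 2010.

[23] J. Tarui and T. Tsukiji. Learning DNF by approximating inclusion-exclusion formulae. *RIMS Kôkyûroku*, 1093:130–135, 1999.

[24] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[25] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
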